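# Complementarity Functions with Nonsingular Jacobians and Bounded Level Sets for Monotone Conic Problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

Chen, Sun and Sun asked for a penalized natural complementarity function of the second order cone with both nonsingular Jacobians and bounded level sets. We give one in closed form for every closed convex cone. For a continuously differentiable monotone map, its generalized Jacobians are nonsingular at all non-solutions and equal those of the natural residual at solutions. Its level sets are bounded exactly when the solution set is nonempty and bounded. For the product of a linear space and a proper cone, a self-concordant barrier yields a scaled variant that is smooth off its zero set. Newton's method with backtracking, applied to this single equation, drives the residual to zero from every starting point whenever such a monotone problem is solvable. For affine maps it reaches residual $\varepsilon$ in $O(1/\varepsilon)$ steps, and this order is sharp for the method.

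**Keywords:** complementarity function, second order cone, bounded level set, Newton's method, iteration complexity

## 1 Introduction

A complementarity function (C-function) turns a complementarity problem into a system of equations. For Newton's method to solve that system from an arbitrary point, the Jacobian should stay nonsingular and the iterates should not escape to infinity. Chen, Sun and Sun [2] met a conflict between these requirements on the second order cone. The natural function $\phi(x,y)=x-[x-y]_+$ has nonsingular Jacobians for strongly monotone maps, but its level sets can be unbounded for strictly feasible monotone problems. The penalty $x_+\circ y_+$, modelled on [1], bounds the level sets but can destroy nonsingularity [2, Example 3.4]. They left open whether a "scaled" penalized natural function can have both properties. Bounded level sets were later obtained for other penalized functions and for symmetric cones [12, 15], but we know of no answer to the question.

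We show that the answer is affirmative for every closed convex cone. One such function is

$$\psi_1(x,y)=\phi+\Big(x^Ty-1+\sqrt{(x^Ty-1)^2+\|\phi\|^2}\Big)(x+y-\phi),\qquad \phi=\phi(x,y). \tag{1.1}$$

Away from solutions, mere monotonicity makes its Jacobians nonsingular. No coordinatewise C-function has this property, even on the orthant.

We then address the purpose behind the question. The usual globally convergent methods supplement Newton's method with gradient steps [7], with smoothing and regularization parameters that must be updated [10, 11], or with an outer proximal loop [3]. For a proper cone with a self-concordant barrier, free variables being allowed, we construct a C-function $\psi_2$ that needs none of these. On every solvable monotone problem with a continuously differentiable map, the ordinary damped Newton method drives the residual to zero from every starting point. Strict feasibility and Lipschitz constants are not required. For affine maps we obtain an explicit $O(1/k)$ bound, and for affine maps on polyhedral cones the iterates converge linearly. To our knowledge, these are the first such guarantees for Newton's method on a fixed C-function, even in linear programming.

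The $O(1/k)$ bound is weaker than the logarithmic bounds of path-following methods, including the recent smoothing method of [6] for strictly feasible symmetric cone programs. We show that a power of $1/\varepsilon$ is unavoidable for polygonal descent paths on any merit function locally equivalent to $\|\phi\|$.

Section 2 contains preliminaries. The function $\psi_1$ is analyzed in Section 3, and $\psi_2$ in Section 4. Section 5 treats Newton's method, including local quadratic convergence on symmetric cones under additional regularity. Section 6 gives the lower bounds.

## 2 Preliminary results

Let $\mathcal K\subset\mathcal R^n$ be a closed convex cone with dual cone $\mathcal K^*$, and let $[z]_+$ be the projection of $z$ onto $\mathcal K$. Put

$$\Gamma=\{(x,y)\mid x\in\mathcal K,\ y\in\mathcal K^*,\ x^Ty=0\}.$$

A C-function is a map $\mathcal R^n\times\mathcal R^n\to\mathcal R^n$ whose zero set is $\Gamma$. The natural function $\phi$ is an example. We consider the problem

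$$\text{find } x \text{ such that } (x,F(x))\in\Gamma. \tag{2.1}$$

**Throughout, $F:\mathcal R^n\to\mathcal R^n$ is continuously differentiable and monotone.** The solution set is denoted by $S$. It is nonempty and bounded when (2.1) is strictly feasible [9, Theorem 2.4.4]. We write $\Phi(x)=\phi(x,F(x))$ and $\Psi_i(x)=\psi_i(x,F(x))$. The level sets of such a map are the sets on which its norm is at most a given constant. The symbol $\partial$ denotes Clarke's generalized Jacobian [4]. For semismoothness, see [16].

With any triple $(x,y,r)$ we associate

$$u=x-r,\qquad v=y-r,\qquad p=x+y-r.$$

Expanding gives

$$r^Tp=x^Ty-u^Tv. \tag{2.2}$$

Since $u,v,p$ are linear in $(x,y,r)$, this identity also applies to differences and derivatives of triples. If $r=\phi(x,y)$, then $u=[x-y]_+$ and $(u,v)\in\Gamma$, so $r^Tp=x^Ty$.

**Lemma 2.1** *Let $y=F(x)$, and let $r$ be any vector for which $u\in\mathcal K$ and $v\in\mathcal K^*$.*

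*(a) If $\bar x\in S$, $\bar y=F(\bar x)$ and $\bar p=\bar x+\bar y$, then*

$$0\le u^T\bar y+v^T\bar x\le u^Tv+r^T(p-\bar p)=x^Ty-r^T\bar p.$$

*(b) If $S$ is nonempty and bounded, there are $\delta,C>0$, independent of $x$ and $r$, such that*

$$\delta\|x\|\le x^Ty+C(1+\|r\|).$$

**Proof.** Take a second triple $(x',F(x'),r')$ with $r'=\Phi(x')$. By (2.2) and monotonicity,

$$(r-r')^T(p-p')\ge -u^Tv+u^Tv'+v^Tu'\ge-u^Tv. \tag{2.3}$$

The choice $x'=\bar x$ gives (a).

By (2.3), the pairs $(p',r')$, $x'\in\mathcal R^n$, form the graph of a monotone operator $A$. This is the splitting operator of Eckstein and Bertsekas [8]. Since $p'+r'=x'+F(x')$ ranges over $\mathcal R^n$, Minty's theorem shows that $A$ is maximal monotone.

Under the hypothesis of (b), $A^{-1}(0)$ is nonempty and bounded. A maximal monotone operator has nonempty bounded values only at interior points of its domain [17, Corollary 12.38]. Hence the range of $\Phi$ contains a closed ball about $0$, say of radius $\delta_0$. Apply (2.3) to $2n$ fixed points $x'$ whose residuals are $\pm\delta_0$ times the coordinate vectors. This gives $\delta_0\|p\|_\infty\le x^Ty+C_0(1+\|r\|)$. Finally,

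$$\|x\|\le\|x+F(x)-F(0)\|\le\|p\|+\|r\|+\|F(0)\|.\qquad\square$$

From Section 4 on we assume that $\mathcal K=\mathcal R^m\times\mathcal K_0$, where $m\ge0$ and $\mathcal K_0$ is proper, that is, pointed with nonempty interior. This covers the KKT systems of linear and convex quadratic programs over $\mathcal K_0$. Fix a $\nu$-logarithmically homogeneous self-concordant barrier $f$ of $\mathcal K_0$, where $\nu\ge1$. Every proper cone has one [14]. We regard $f$ as a function on $\operatorname{int}\mathcal K$ that is constant along $\mathcal R^m$.

The following facts are standard; see [13, Section 4.1] and [14, Chapter 2].

**Proposition 2.2** *Let $u\in\operatorname{int}\mathcal K$, $H=\nabla^2f(u)$ and $\|h\|_u=(h^THh)^{1/2}$.*

*(a) $Hu=-\nabla f(u)\in\mathcal K^*$, $\|u\|_u^2=\nu$, and $\nabla f(tu)=\nabla f(u)/t$ for $t>0$.*

*(b) If $a=\|w\|_u<1$, then $u+w\in\operatorname{int}\mathcal K$ and, for all $h$,*

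$$|h^T(\nabla f(u+w)-\nabla f(u)-Hw)|\le\frac{a^2}{(1-a)^2}\|h\|_{u+w}.$$

*(c) If $u'\in\operatorname{int}\mathcal K$ and $s=\|u-u'\|_u$, then $(u-u')^T(\nabla f(u)-\nabla f(u'))\ge s^2/(1+s)$.*

*(d) $\|h\|_u\le-\nabla f(u)^Th$ for $h\in\mathcal K$, and $|w^Tg|\le\|w\|_u\,u^Tg$ for $g\in\mathcal K^*$ and all $w$.*

## 3 Nonsingularity and boundedness properties of a penalized function

In this section $r=\phi(x,y)$. Then (1.1) reads $\psi_1=r+\lambda p$, where

$$\lambda=r^Tp-1+\sqrt{(r^Tp-1)^2+\|r\|^2}\ \ge0.$$

The radicand never vanishes, so $\lambda$ is an analytic function of $(r,p)$. It satisfies

$$\lambda^2+2\lambda=2\lambda\,r^Tp+\|r\|^2, \tag{3.1}$$

and therefore

$$\|\psi_1\|^2=\lambda^2+2\lambda+\|\lambda p\|^2. \tag{3.2}$$

If $\psi_1=0$, then $\lambda=0$ and so $r=0$. Conversely, $r=0$ gives $\lambda=0$. Thus $\psi_1$ is a locally Lipschitz C-function. It is strongly semismooth whenever $[\,\cdot\,]_+$ is, in particular for second order cones [2, Proposition 4.3] and all symmetric cones [18].

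**Theorem 3.1** *Let $\mathcal K$ be any closed convex cone.*

*(a) If $x\notin S$, every $V\in\partial\Psi_1(x)$ is nonsingular.*

*(b) If $x\in S$, then $\partial\Psi_1(x)=\partial\Phi(x)$. These matrices are nonsingular if $F'(x)$ is positive definite.*

*(c) All level sets of $\Psi_1$ are bounded if and only if $S$ is nonempty and bounded. In particular, they are bounded under strict feasibility.*

**Proof.** Let $V\in\partial\Psi_1(x)$ and $Vd=0$, and put $M=F'(x)$. By the chain rule [4, Section 2.6], $Vd$ is obtained by differentiating $r+\lambda p$ with

$$\dot x=d,\qquad\dot y=Md,\qquad\dot u=W(d-Md)$$

for some generalized Jacobian $W$ of the projection. Such a $W$ is symmetric with eigenvalues in $[0,1]$, so $\dot u^T\dot v\le0$. By (2.2),

$$\dot r^T\dot p\ge d^TMd\ge0. \tag{3.3}$$

(a) Here $\lambda>0$, and $Vd=0$ means $\dot r=-(\lambda\dot p+\dot\lambda p)$. Differentiating (3.2) then gives $\lambda p^T\dot r=(1+\lambda)\dot\lambda$. Taking the inner product of $Vd=0$ with $\lambda\dot r$, we obtain

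$$\lambda\|\dot r\|^2+\lambda^2\dot r^T\dot p+(1+\lambda)\dot\lambda^2=0.$$

By (3.3), $\dot r=0$ and $\dot\lambda=0$, and hence $\dot p=0$. So $(I+M)d=\dot r+\dot p=0$, which forces $d=0$.

(b) The smooth nonnegative function $\lambda$ vanishes where $r=0$, and so does its gradient. Hence $\Psi_1-\Phi$ has strict derivative zero at $x\in S$, and the two generalized Jacobians agree. Now $Vd=\dot r=0$, so (3.3) gives $d^TMd=0$. If $M$ is positive definite, then $d=0$.

(c) Suppose $\|\Psi_1(x)\|\le c$. By (3.2), $\lambda\le c$ and $\|\lambda p\|\le c$, so $\|r\|\le2c$. By (3.1), $x^Ty=r^Tp\le1+c/2$. If $S$ is nonempty and bounded, Lemma 2.1(b) bounds $x$.

Conversely, if the level sets are bounded, then $S$ is bounded and $\|\Psi_1\|$ has a minimizer. By (a) and Clarke's inverse function theorem [4, Theorem 7.1.1], $\Psi_1$ is an open map outside $S$. The minimizer must therefore lie in $S$. $\square$

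Theorem 3.1 settles the question of [2]. For the map in their Example 3.4 we have $F'=I$, so all generalized Jacobians of $\Psi_1$ are nonsingular at every point.

The scalar $\lambda$ couples all blocks of a product cone, and some coupling is necessary for (a). Indeed, take $\mathcal K=\mathcal R^2_+$ and $F\equiv(0,1)$. The first component of any coordinatewise reformulation vanishes on the whole half-plane $x_1>0$.

## 4 Smoothness properties of a scaled function

A line search is easier to control when the function is smooth outside its zero set. From now on $\mathcal K=\mathcal R^m\times\mathcal K_0$, and we use the barrier-based smoothing of Chua and Li [3].

For $\mu>0$ put $\tau=\mu^2/(4\nu)$, and let $u(z,\mu)$ minimize $\tau f(u)+\frac12\|u-z\|^2$. Put $u(z,0)=[z]_+$. In the rest of the paper,

$$r=r(x,y,\mu)=x-u(x-y,\mu).$$

The optimality condition and Proposition 2.2(a) give

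$$v=-\tau\nabla f(u)=\tau Hu\in\mathcal K^*,\qquad u^Tv=\mu^2/4. \tag{4.1}$$

The function $u(z,\mu)$ is positively homogeneous, and it is $C^2$ for $\mu>0$.

By the *symmetric case* we mean that $\mathcal K_0$ is a symmetric cone, $f=-\ln\det$, and the inner product is a multiple of the trace inner product. Then $r=y$ on the free coordinates, and on the others

$$r=\tfrac12\Big(x+y-\sqrt{(x-y)^2+c\mu^2e}\Big)$$

for a constant $c>0$. This is the squared smoothing function. It is strongly semismooth by [2, Theorem 4.2] for second order cones and by [18] in general.

**Lemma 4.1** *(a) Let dots denote derivatives in a direction $(\dot x,\dot y,\dot\mu)$ at a point with $\mu>0$, and put $w=\dot u-(\dot\mu/\mu)u$. Then*

$$\dot v-(\dot\mu/\mu)v=-\tau Hw,\qquad\dot r^T\dot p=\dot x^T\dot y+\tau\|w\|_u^2-\dot\mu^2/4. \tag{4.2}$$

*(b) The function $r$ is $1$-Lipschitz in each of $x$ and $y$, and $\frac12$-Lipschitz in $\mu\ge0$.*

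*(c) If $\mu>0$, $u=u(z,\mu)$ and $\|w\|_u\le1/4$, then*

$$\|u(z+w+\tau Hw,\mu)-u-w\|\le\sqrt\tau\,\|w\|_u^2.$$

**Proof.** (a) Put $\gamma=\dot\mu/\mu$. Differentiating (4.1) gives $\dot v=2\gamma v-\tau H\dot u=\tau H(\gamma u-w)$. Since $\dot u=\gamma u+w$, we get

$$\dot u^T\dot v=\dot\mu^2/4-\tau\|w\|_u^2.$$

Now use (2.2).

(b) Let $z=x-y=u-v$. If $\dot\mu=0$, then $\dot u^T\dot v\le0$, so $\|\dot u\|,\|\dot v\|\le\|\dot z\|$. If $\dot z=0$, then $\dot u=\dot v$, so $\|\dot u\|\le|\dot\mu|/2$. Finally, if $u_0,v_0$ correspond to the same $z$ and to $\mu=0$, then

$$\|u-u_0\|^2=(u-u_0)^T(v-v_0)\le\mu^2/4.$$

(c) Put $a=\|w\|_u$, $u'=u(z+w+\tau Hw,\mu)$, $h=u+w-u'$ and $s=\|h\|_{u+w}$. The two optimality conditions give

$$h+\tau(\nabla f(u+w)-\nabla f(u'))=\tau(\nabla f(u+w)-\nabla f(u)-Hw).$$

Let $\delta=16a^2/9\le1/9$. Taking the inner product with $h$ and using Proposition 2.2(b),(c), we find

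$$\|h\|^2+\tau s^2/(1+s)\le\tau\delta s.$$

In particular $s/(1+s)\le\delta$, so $1/(1+s)\ge8/9$. Therefore $\|h\|^2\le\tau(\delta s-\frac89s^2)\le\frac9{32}\tau\delta^2\le\tau a^4$. $\square$

Put $q=r+\mu p$. This vector is a variant of the symmetrically perturbed smoothing function of [11]. A common parameter for regularization and barrier terms also appears in [5]. The new step is to determine $\mu$ from $(x,y)$ by the scalar equation

$$r^Tq=\mu^2. \tag{4.3}$$

By (2.2) and (4.1), this is equivalent to

$$G(x,y,\mu):=\mu+\frac{\mu^2}4-x^Ty-\frac{\|r\|^2}\mu=0. \tag{4.4}$$

We write $\rho=\|r\|/\mu$.

**Lemma 4.2** *We have $G_\mu\ge1/2$. For $(x,y)\notin\Gamma$, equation (4.4) has a unique root $\mu=\mu(x,y)>0$, and*

$$\frac{\|\phi\|}{\rho+1/2}\le\mu\le2\|\phi\|(1+\|x+y-\phi\|). \tag{4.5}$$

**Proof.** By Lemma 4.1(b),

$$G_\mu=1+\mu/2+\rho^2-2r^Tr_\mu/\mu\ge1+\rho^2-\rho\ge1/2.$$

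If $\phi\ne0$, then $G\to-\infty$ as $\mu\downarrow0$. This gives a unique root.

The first inequality in (4.5) follows from $\|r-\phi\|\le\mu/2$. For the second we may assume $\mu\ge2\|\phi\|$. Then $\|r\|^2/\mu\le\mu/2+\|\phi\|$, and (4.4) gives $\mu/2\le\|\phi\|+x^Ty$. Finally, $x^Ty=\phi^T(x+y-\phi)$. $\square$

By (4.3), $q\neq0$ at the root. We can therefore define

$$\psi_2(x,y)=\frac{\mu}{\|r+\mu p\|}\,(r+\mu p),\qquad\mu=\mu(x,y), \tag{4.6}$$

for $(x,y)\notin\Gamma$, and set $\psi_2=0$ and $\mu=0$ on $\Gamma$. Then $\|\psi_2\|=\mu$, so $\psi_2$ is a C-function. It depends only on the cone and its barrier. In the symmetric case, evaluating it takes one eigen-decomposition of $x-y$ and the solution of one increasing scalar equation.

**Theorem 4.3** *The function $\psi_2$ is locally Lipschitz and is $C^2$ outside $\Gamma$, and $\|\psi_2\|^2$ is continuously differentiable everywhere. On bounded sets, $\|\psi_2\|$ and $\|\phi\|$ are within constant factors of each other. In the symmetric case, $\psi_2$ is strongly semismooth.*

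**Proof.** Smoothness outside $\Gamma$ follows from the implicit function theorem.

On a ball, $\mu$ is bounded by (4.5), and hence so are $r$ and $p$. By (4.3), $\rho^2\le1+\rho\|p\|$ and $\mu/\|q\|\le\rho$. So $\rho$ and $\mu/\|q\|$ are bounded, and (4.5) gives the equivalence with $\|\phi\|$. The derivative of $G$ in $(x,y)$ is also bounded. Thus $\mu$, $q$ and $\psi_2$ have bounded derivatives on the ball outside $\Gamma$. Since $\psi_2$ is continuous and vanishes on $\Gamma$, it is Lipschitz on the ball. Moreover, $\mu^2$ has derivative zero on $\Gamma$, and $2\mu\nabla\mu$ tends to zero there.

In the symmetric case, fix $\zeta\in\Gamma$. Consider $\zeta+h\notin\Gamma$ with $h\to0$, and let dots denote derivatives at $\zeta+h$ in the direction $h$. Both $\mu$ and $\dot\mu$ are $O(\|h\|)$. Strong semismoothness of $r$ at $(\zeta,0)$ gives

$$\dot r-r=r_\mu(\dot\mu-\mu)+O(\|h\|^2).$$

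Subtracting (4.4) from its derivative, we obtain

$$(1+\rho^2-2r^Tr_\mu/\mu)(\dot\mu-\mu)=O(\|h\|^2).$$

The first factor is at least $1/2$. So $\dot\mu-\mu$, $\dot r-r$ and $\dot q-q$ are all $O(\|h\|^2)$. With $\theta=q/\|q\|$,

$$\dot\psi_2-\psi_2=(\dot\mu-\mu)\theta+\frac\mu{\|q\|}(I-\theta\theta^T)(\dot q-q)=O(\|h\|^2).$$

Since $\Gamma$ is a null set, this estimate passes to all elements of $\partial\psi_2(\zeta+h)$, for all small $h$. It also shows that $t\mapsto\psi_2(\zeta+th)/t$ has a bounded derivative for almost all small $t>0$. Hence the directional derivatives at $\zeta$ exist. $\square$

**Theorem 4.4** *The matrix $\Psi_2'(x)$ is nonsingular at every $x\notin S$. All level sets of $\Psi_2$ are bounded if and only if $S$ is nonempty and bounded.*

**Proof.** If $\Psi_2'(x)d=0$, then $\dot\mu=0$ and $\dot r+\mu\dot p=\dot q=\alpha q$ for a scalar $\alpha$. Differentiating (4.3) gives $\dot r^Tq=-\alpha\mu^2$. Hence

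$$\|\dot r\|^2+\mu\,\dot r^T\dot p+\alpha^2\mu^2=0.$$

The middle term is nonnegative by (4.2). So $\dot r=\dot p=0$, which gives $(I+F'(x))d=0$ and $d=0$.

If $\mu\le c$, then (4.4) gives $x^Ty\le c+c^2/4-\|r\|^2/c$. The right-hand side in Lemma 2.1(b) is then bounded above, which bounds $x$. The converse follows as in Theorem 3.1(c). $\square$

## 5 A damped Newton method

**Algorithm 5.1**

**Step 0.** *Take any $x^0\in\mathcal R^n$ and put $k=0$.*

**Step 1.** *Stop if $\Psi_2(x^k)=0$.*

**Step 2.** *Solve $\Psi_2'(x^k)d^k=-\Psi_2(x^k)$.*

**Step 3.** *Let $t_k$ be the largest $t\in\{1,\frac12,\frac14,\dots\}$ with*

$$\|\Psi_2(x^k+td^k)\|\le(1-t/2)\|\Psi_2(x^k)\|. \tag{5.1}$$

**Step 4.** *Put $x^{k+1}=x^k+t_kd^k$, increase $k$ by one, and return to Step 1.*

By Theorems 4.3 and 4.4, every step is well defined. We assume exact evaluation of $\Psi_2$, consider only infinite runs, and write $\mu_k=\|\Psi_2(x^k)\|$.

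At a point $x\notin S$, let $y=F(x)$ and $M=F'(x)$, and let dots denote derivatives along the Newton direction $d$. Put

$$\hat r=r+\dot r,\qquad w=u+\dot u,\qquad\omega=\|w\|_u,\qquad B=1+\mu+\rho^2.$$

The next lemma bounds the Newton direction without any bound on $M$.

**Lemma 5.2** *We have $\dot\mu=-\mu$ and $v+\dot v=-\tau Hw$. For some scalar $\beta$,*

$$\hat r+\mu\dot p=\beta q,\qquad q^T\hat r=-\beta\mu^2,\qquad\hat r^T\dot p=-\mu\beta^2-\|\hat r\|^2/\mu, \tag{5.2}$$

$$\|\dot r\|,\|\hat r\|\le\mu\sqrt B,\qquad|\beta|\le\sqrt B,\qquad0\le d^TMd\le\mu B/4,\qquad\omega^2\le\nu B/\mu. \tag{5.3}$$

*Moreover, $\|d\|\le C(1+\|x\|)$, where $C$ depends only on an upper bound for $B$.*

**Proof.** The Newton equation says that $\dot\mu=-\mu$ and that $\dot q$ is a multiple of $q$, say $\dot q=(\beta-1)q$. So (4.2) applies with the present $w$. Since $\dot q=\hat r+\mu\dot p-q$, the first equation in (5.2) holds. Differentiating (4.3) gives the second, and these two give the third.

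Take the inner product of the first equation with $\dot r/\mu$. Use $\dot r^Tq=-(1+\beta)\mu^2$ and (4.2), and complete the squares. The result is the identity

$$\frac1\mu\Big\|\dot r+\frac r2\Big\|^2+\mu\Big(\beta+\frac12\Big)^2+d^TMd+\tau\omega^2=\frac{\mu B}4. \tag{5.4}$$

Every term on the left is nonnegative, and (5.3) follows.

Now suppose that $B$ is bounded, and put $a=d-\beta x$ and $b=Md-\beta y$. Then

$$a+b=\dot r-\beta r+(\beta r-\hat r)/\mu,$$

$$a^Tb=d^TMd-\beta(d^Ty+x^TMd)+\beta^2x^Ty.$$

By (4.4) and its derivative,

$$x^Ty=\mu+\mu^2/4-\mu\rho^2,\qquad d^Ty+x^TMd=-\mu-\mu^2/2-\mu\rho^2-2r^T\dot r/\mu.$$

So $a+b$ and $a^Tb$ are bounded by (5.3). Hence $\|a\|^2\le\|a+b\|^2-2a^Tb$ is bounded, and $d=a+\beta x$ satisfies the last claim. $\square$

**Lemma 5.3** *Let $0<t\le1/32$ and $\xi=F(x+td)-y-tMd$. The test (5.1) holds if*

$$t\omega\le\frac18,\qquad t\omega^2\le\frac{\sqrt{\nu B}}{40},\qquad(1+\|x+td\|)\|\xi\|\le\frac{t\mu}{40}. \tag{5.5}$$

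**Proof.** Put $\mu^+=(1-t/2)\mu$. Let $r^+$ and $G^+$ be the values of $r$ and $G$ at $(x+td,F(x+td),\mu^+)$. Since $G$ increases in its last argument, it suffices to show that $G^+\ge0$.

First we estimate $r^+$. With $z=x-y$ and $s=t/(1-t)$, Lemma 5.2 gives

$$z+t\dot z=(1-t)\big(z+s(w+\tau Hw)\big).$$

By homogeneity and Lemma 4.1(c), applied to $sw$,

$$\|r(x+td,y+tMd,(1-t)\mu)-r-t\dot r\|\le\frac{\sqrt\tau\,t^2\omega^2}{1-t}\le\frac{t\mu\sqrt B}{40}.$$

Lemma 4.1(b) now yields $\|r^+\|\le a+b$, where

$$a=\|r+t\dot r\|,\qquad b=t\mu\big(\tfrac14+\tfrac1{20}\sqrt B\big).$$

Split $\mu^+=(1-3t/4)\mu+t\mu/4$. The Cauchy–Schwarz inequality gives

$$\frac{\|r^+\|^2}{\mu^+}\le\frac{a^2}{(1-3t/4)\mu}+\frac{4b^2}{t\mu}\le\frac{a^2}{(1-t)\mu}-\frac{ta^2}{4\mu}+t\mu\Big(\frac38+\frac{3B}{100}\Big). \tag{5.6}$$

Next, since $r+t\dot r=(1-t)r+t\hat r$, we have

$$
\begin{aligned}
&(1-t)\mu+\frac{(1-t)^2\mu^2}4-(x+td)^T(y+tMd)-\frac{a^2}{(1-t)\mu}\\
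&\qquad=t^2\Big(\frac{\mu^2}4-d^TMd-\frac{\|\hat r\|^2}{(1-t)\mu}\Big)\ \ge\ -\frac32t^2\mu B.
\end{aligned}\tag{5.7}
$$

Here the constant and linear terms vanish by (4.4) and its derivative, and the inequality follows from (5.3).

Combining (5.6), (5.7) and the last condition in (5.5), we get

$$G^+\ge-\frac32t^2\mu B+\frac{t\mu}2+\frac{t\mu^2}8+\frac{ta^2}{4\mu}-t\mu\Big(\frac38+\frac{3B}{100}\Big)-\frac{t\mu}{40}.$$

Finally, $a^2\ge\|r\|^2/2-t^2\mu^2B$ and $B\ge1$. Hence

$$G^+\ge t\mu B\Big(\frac18-\frac{3t}2-\frac{t^2}4-\frac3{100}-\frac1{40}\Big)>0.\qquad\square$$

We can now prove the main result.

**Theorem 5.4** *Suppose that (2.1) has a solution $\bar x$, and put $D=1+\|\bar x+F(\bar x)\|$. For every $x^0$, Algorithm 5.1 has the following properties.*

*(a) The sequences $\mu_k$, $\Phi(x^k)$ and $(x^k)^TF(x^k)$ tend to zero. Every accumulation point of $\{x^k\}$ is a solution, and $\{x^k\}$ is bounded if $S$ is.*

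*(b) If $F$ is affine, put $k_0=\lceil320D\sqrt\nu\,\ln\max\{1,\mu_0\}\rceil$. Then for all $k>k_0$,*

$$\mu_k\le\frac{320D\sqrt\nu}{k-k_0},\qquad\|\Phi(x^k)\|\le\frac{640D^2\sqrt\nu}{k-k_0}.$$

*(c) If $S$ is bounded and $F'$ is locally Lipschitz, then $\|\Phi(x^k)\|=O(1/k)$.*

**Proof.** Lemma 2.1(a) gives $x^Ty\ge-\mu\rho(D-1)$. With (4.4), this yields $\rho^2\le1+\mu/4+\rho(D-1)$. Hence at every $x\notin S$,

$$\rho\le D\sqrt{1+\mu},\qquad B\le4D^2\max\{1,\mu\}. \tag{5.8}$$

Using (4.4) and (4.5), we also obtain

$$\|\Phi(x)\|\le2D\mu\quad\text{and}\quad|x^Ty|\le2D^2\mu\qquad\text{if }\mu\le1. \tag{5.9}$$

In particular, $B$ is bounded along the iteration.

(a) Suppose that $\mu_k$ decreases to a positive limit. Then $\sum t_k<\infty$ by (5.1). Lemma 5.2 gives

$$1+\|x^{k+1}\|\le(1+Ct_k)(1+\|x^k\|),$$

so $x^k$ and $d^k$ are bounded. By uniform continuity of $F'$ on bounded sets, $\xi=o(t)$ uniformly in $k$. By (5.3), $\omega$ is bounded. Lemma 5.3 then bounds $t_k$ away from zero, a contradiction. Thus $\mu_k\to0$. The other claims follow from (5.9) and Theorem 4.4.

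(b) Here $\xi=0$. By (5.3) and (5.8), conditions (5.5) hold for all $t\le\min\{1,\mu\}/(80D\sqrt\nu)$. Backtracking loses at most a factor of two, so

$$\mu_{k+1}\le\Big(1-\frac{\min\{1,\mu_k\}}{320D\sqrt\nu}\Big)\mu_k.$$

Thus $\mu_{k_0}\le1$, and afterwards $1/\mu_k$ increases by at least $1/(320D\sqrt\nu)$ in each step. Now apply (5.9).

(c) The sequences $x^k$ and $d^k$ are bounded, so $\xi=O(t^2)$. Conditions (5.5) hold for $t\le c\mu_k$ with some $c>0$, and we conclude as in (b). $\square$

Faster rates follow from the local error bound

$$\operatorname{dist}(x,S)\le\kappa\|\Phi(x)\|\quad\text{whenever }\|\Phi(x)\|\le\eta, \tag{5.10}$$

where $\kappa,\eta>0$. This bound always holds if $F$ is affine, $\mathcal K$ is polyhedral and $S\ne\emptyset$ [9, Chapter 6]. The next theorem therefore covers all solvable linear programs and monotone linear complementarity problems, however degenerate.

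**Theorem 5.5** *Suppose that $S\ne\emptyset$ and (5.10) holds. Suppose also that either $F$ is affine, or $S$ is bounded and $F'$ is locally Lipschitz. Then $\mu_k\to0$ Q-linearly, and $x^k$ converges R-linearly to a solution.*

**Proof.** Let $x=x^k$ with $k$ large, and let $\bar x$ be a nearest solution. By (5.8)–(5.10), $x-\bar x$ and $p-\bar p$ are $O(\mu)$. Lemma 2.1(a) then gives

$$\sigma:=u^T\bar y+v^T\bar x=O(\mu^2).$$

Put $h=x+d-\bar x$, and apply (2.2) to the triple $(h,\ y+Md-\bar y,\ \hat r)$:

$$\hat r^T(p+\dot p-\bar p)=h^T(y+Md-\bar y)+(w-\bar x)^T(\tau Hw+\bar y). \tag{5.11}$$

If $F$ is affine, the first term on the right is $h^TMh\ge0$. In the other case $h$ is bounded, and this term is $h^TMh+O(\mu^2)$. By Proposition 2.2(d), the second term is at least $\tau\omega^2-\sigma\omega$. By (5.2) and (5.3), the left side is $-\mu\beta^2-\|\hat r\|^2/\mu+O(\mu^2)$. Therefore

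$$\mu\beta^2+\|\hat r\|^2/\mu+\tau\omega^2\le C\mu^2(1+\omega).$$

It follows that $\omega=O(1)$, $\beta=O(\sqrt\mu)$ and $\hat r=O(\mu^{3/2})$. By (5.2),

$$\|d\|\le\|d+Md\|=\|\dot r+\dot p\|=O(\sqrt\mu)(1+\|x\|). \tag{5.12}$$

In the nonlinear case this gives $\xi=O(t^2\mu)$. In both cases, Lemma 5.3 bounds $t_k$ away from zero, so $\mu_k$ decreases Q-linearly. Since $\sum\sqrt{\mu_k}<\infty$, (5.12) shows first that $x^k$ is bounded and then that it converges R-linearly. $\square$

For the local analysis, write $R(x,\mu)=r(x,F(x),\mu)$, with $x$ and $\mu$ regarded as independent variables.

**Theorem 5.6** *In the symmetric case, let $F'$ be locally Lipschitz and let $x^*\in S$ be an accumulation point of $\{x^k\}$. Assume one of the following.*

*(a) The inverse of $R_x(x,\mu)$ exists and is bounded for $(x,\mu)$ near $(x^*,0)$ with $\mu>0$.*

*(b) The hypotheses of Theorem 5.5 hold, and $x^*+F(x^*)\in\operatorname{int}\mathcal K$.*

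*Then $t_k=1$ for all large $k$, and $x^k\to x^*$ Q-quadratically.*

Condition (a) follows from the nonsingularity hypothesis of [2, Theorem 5.2]. By (4.2), it holds whenever $F'(x^*)$ is positive definite. Condition (b) requires strict complementarity but allows nonisolated solutions.

**Proof.** Let $x$ be an iterate near $x^*$. Take $\bar x=x^*$ in case (a), and let $\bar x$ be a solution nearest to $x$ in case (b). Put

$$h=x+d-\bar x,\qquad b=R+R_x(\bar x-x)-\mu R_\mu,$$

with $R$ and its derivatives evaluated at $(x,\mu)$. Then $R_xh=\hat r-b$.

*Case a.* Theorem 4.3 gives $\mu=O(\|x-x^*\|)$, so strong semismoothness of $R$ gives $b=O(\|x-x^*\|^2)$. Since $R-\mu R_\mu=O(\mu)$, the bound on $R_x^{-1}$ yields $\|x-x^*\|=O(\mu)$. By (5.2),

$$\|\hat r\|\le\mu\|\dot p\|=O(\mu\|h\|+\mu^2).$$

Hence $h=O(\mu^2)$ and $\|\Psi_2(x+d)\|=O(\mu^2)$. Thus sufficiently near $x^*$ the unit step is accepted and the error decreases quadratically.

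*Case b.* We already know that $x^k\to x^*$. The $\mathcal K_0$-part of $x^*-F(x^*)$ has no zero eigenvalue, so $R$ has a Lipschitz derivative near $(x^*,0)$. Thus $b=O(\mu^2)$. Apply (4.2) in the direction $(h,Mh,0)$:

$$0\le(R_xh)^T(h+Mh-R_xh)=(\hat r-b)^T(\dot p+O(\mu)).$$

Since $q=O(\mu)$, (5.2) gives $\dot p=O(\|\hat r\|/\mu)$. It also gives $\hat r^T\dot p\le-\|\hat r\|^2/\mu$. Consequently

$$\|\hat r\|^2/\mu=O(\mu\|\hat r\|+\mu^3),$$

so $\hat r=O(\mu^2)$ and $d=O(\mu)$. By Taylor's formula, $\Phi(x+d)=\hat r+O(\mu^2)=O(\mu^2)$. Hence $t_k=1$ and $\mu_{k+1}=O(\mu_k^2)$ for large $k$. Summing the steps gives $\|x^k-x^*\|=O(\mu_k)$, and Theorem 4.3 gives $\mu_k=O(\|x^k-x^*\|)$. $\square$

## 6 Lower bounds on a second order cone

Let $\mathcal K=\{x\in\mathcal R^3\mid x_1\ge\|\tilde x\|\}$, where $\tilde x=(x_2,x_3)$, and let $f(x)=-\ln(x_1^2-\|\tilde x\|^2)$. For $0<N\le1$, consider

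$$F(x)=(x_1-1,\ N,\ 0). \tag{6.1}$$

This problem is monotone and strictly feasible. With $\ell=1+N$, it has the solution $x^*=\ell(1,-1,0)$, for which $D\le5$.

**Theorem 6.1** *Let the real function $g$ satisfy $c_1\|\phi\|\le g\le c_2\|\phi\|$ on $\Omega=\{(x,y)\mid\|x\|,\|y\|\le5\}$, where $0<c_1\le c_2$. There is $c>0$ such that, for every sufficiently small $\varepsilon>0$, some problem (6.1) and some $x^0$ with $\|x^0\|\le3$ have the following properties.*

*(a) Every polygonal path from $x^0$ to $\{\|\Phi\|\le\varepsilon\}$ along which $g(x,F(x))\le g(x^0,F(x^0))$ has at least $c/\sqrt\varepsilon$ edges.*

*(b) Algorithm 5.1 takes at least $c/\varepsilon$ steps from $x^0$ to reach $\{\|\Phi\|\le\varepsilon\}$.*

**Proof.** Put

$$\alpha=\min\Big\{\frac1{1200},\frac{c_1}{10c_2}\Big\},\qquad N=\frac{12\varepsilon}\alpha,\qquad x^0=\ell(1,-\cos\alpha,\sin\alpha).$$

The point $x^0$ is complementary to $N(1,\cos\alpha,-\sin\alpha)$, and $F(x^0)=N(1,1,0)$. So $\|\Phi(x^0)\|\le N\alpha$.

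Suppose that $\delta=\|\Phi(x)\|\le N/10$, and consider $u=x-\Phi(x)$ and $v=F(x)-\Phi(x)$. We have $u_1=1+v_1$ and $\|\tilde v-(N,0)\|\le\delta$, so both vectors are nonzero. Complementarity gives $v_1=\|\tilde v\|$ and $\tilde u=-u_1\tilde v/v_1$. Hence

$$|x_1-\ell|\le2\delta,\qquad\big|\|\tilde x\|-\ell\big|\le2\delta,\qquad\|\tilde x-\tilde x^*\|\le6\delta/N. \tag{6.2}$$

Since $\|\tilde x^0-\tilde x^*\|\ge0.9\alpha$, it follows that

$$\|\Phi(x)\|\le\varepsilon\quad\Longrightarrow\quad\|\tilde x-\tilde x^0\|\ge0.4\alpha. \tag{6.3}$$

(a) While $(x,F(x))$ stays in $\Omega$, the path satisfies $\|\Phi\|\le N/10$. By (6.2), it therefore never reaches the boundary of $\Omega$. So its projection $\tilde x$ stays in the annulus with radii $\ell\pm N/5$. A segment in this annulus has length at most $3\sqrt N$, and (6.3) gives the claim.

(b) By (4.5), $\mu_0\le12N\alpha\le N/100$. By (5.9), every iterate then satisfies $\|\Phi\|\le N/10$, and hence (6.2). We return to the notation of Section 5, with all implied constants independent of $\varepsilon$ and $k$.

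By (5.8) and Lemma 5.2, the vectors $y,r,\hat r,v$ are $O(\varepsilon)$, while $d$ and $w$ are $O(1)$. Also $v_1\ge v_2\ge N/2$ and $u_1=1+v_1$. Let $J=\operatorname{diag}(1,-1,-1)$. Then $v=\gamma Ju$, where $\gamma=v_1/u_1$ has exact order $\varepsilon$. Computing the Hessian of $f$ gives

$$y+Md-\hat r=-\tau Hw=\gamma Jw-\frac{v^Tw}\tau\,v.$$

Here $Md=(d_1,0,0)$. The second coordinate shows that $v^Tw=O(\tau)=O(\varepsilon^2)$, and the first then shows that $d_1=O(\varepsilon)$. Thus $u^TJw=O(\varepsilon)$, that is, $x^TJ(x+d)=O(\varepsilon)$. Together with (6.2), this gives $\tilde x^T\tilde d=O(\varepsilon)$.

Let $k$ be the first index with $\|\Phi(x^k)\|\le\varepsilon$. Then $\mu_{k-1}\ge\varepsilon/10$ by (5.9), so (5.1) gives

$$\sum_{j<k}t_j\le1+2\ln(\mu_0/\mu_{k-1})=O(1).$$

Therefore

$$\sum_{j<k}\|t_j\tilde d^j\|^2=\|\tilde x^k\|^2-\|\tilde x^0\|^2-2\sum_{j<k}t_j(\tilde x^j)^T\tilde d^j=O(\varepsilon).$$

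By (6.3) and the Cauchy–Schwarz inequality, $(0.4\alpha)^2\le k\cdot O(\varepsilon)$. $\square$

Thus, for bounded $D$, $\nu$ and $\mu_0$, the order $1/\varepsilon$ in Theorem 5.4(b) cannot be improved. We do not know whether Newton's method on another C-function can attain the order $1/\sqrt\varepsilon$ of part (a). We have not tested Algorithm 5.1 numerically.
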